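\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\MSE}{\textup{MSE}}
\newcommand{\AMSE}{\textup{AMSE}}
\newcommand{\MISE}{\textup{MISE}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Kernel density estimation with length-biased data:\\ error expansions and bandwidths without inverse moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Borrajo, Gonz\'alez-Manteiga and Mart\'inez-Miranda expanded the mean squared error of Jones' kernel estimator for length-biased data when the population has five inverse moments. We obtain an expansion that needs no inverse moment. It has two new terms, and it yields necessary and sufficient conditions on the population distribution function $F$ at the origin. The classical error formula and its smooth bootstrap estimate are valid exactly when $F(x)=o(x^{4/5})$, and the classical local bandwidth exactly when $F(x)=o(x^{2/5})$. We also find the optimal local bandwidth when this fails, and the mean integrated squared error for every square integrable density. Removing the smallest observation lowers the exponent $4/5$ to $2/3$ and gives the best possible rate in a neighbourhood of each locally smooth density.
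\end{abstract}

\section{Introduction}

When units enter a sample with probability proportional to their size, as with fibre lengths or with disease durations in a prevalence study, small units are rarely seen. An estimator of the population density has to compensate by giving them large weights. A few small observations may then govern its error even far from the origin. This paper determines when that happens for the usual kernel estimator, and by how much.

Let $X>0$ be the variable of interest, with density $f$, distribution function $F$ and finite mean $\mu$. The observations are copies of a variable $Y$ with density
\[
f_Y(y)=\frac{yf(y)}{\mu},\qquad y>0.
\]

\citet{Cox1969} estimated $\mu$ and $F$ by weighting each observation with its reciprocal. \citet{Jones1991} smoothed Cox's estimator and gave the familiar approximation of its error by a term in $h^4$ and a term in $(nh)^{-1}$. Cross-validation for this estimator is studied in \citet{Wu1997} and \citet{Guillamon1998}, and minimax and adaptive estimation from biased data in \citet{Efromovich2004} and \citet{Comte2016}. The work closest to ours is \citet{Borrajo2017}. Their Theorem 2.1 expands the mean, the variance and the mean squared error of Jones' estimator, taking its random denominator into account, and they build bootstrap bandwidth selectors on it. They assume $E[Y^{-6}]<\infty$, that is, $E[X^{-5}]<\infty$. This forces $F(x)=o(x^5)$ at the origin and excludes, for example, every gamma density with shape at most five.

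Jones' estimator is also a self-normalised importance sampling estimator. For these, \citet{Agapiou2017} bound the bias and the mean squared error when the weights have finite variance, which here means $E[1/X]<\infty$. \citet{Deligiannidis2024} prove the formula for the bias of order $1/n$ under slightly stronger conditions. For weights with $p\in(1,2)$ moments they give upper bounds on the error moments of order at most $p$. The expected sum of squared normalised weights, which is asymptotically the quantity $v_n$ below, was evaluated for regularly varying tails by \citet{Fuchs2001} and \citet{Albrecher2006}; see also \citet{Hormann2011}. These results do not describe how the error depends on a bandwidth when the weights have infinite variance. We are not aware of earlier necessary and sufficient conditions for Jones' approximation.

We remove the inverse moment assumption and identify the terms that then appear. For gamma densities the resulting conditions are as follows. The error formula holds for shape above $4/5$, and the local bandwidth formula for shape above $2/5$. After the smallest observation is removed, the error formula holds for shape above $2/3$. None of these numbers can be lowered, and the general statements assume no regularity of $f$ at the origin.

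Section 2 contains the error expansions for Jones' estimator, for its bootstrap version and for the estimator without the smallest observation. Section 3 deals with local and global bandwidths, and Section 4 works out the gamma family. Section 5 concludes and Section 6 covers other weight functions. The proofs are in the appendices.

\section{Theoretical developments}

Given independent observations $Y_1,\ldots,Y_n$ from $f_Y$, the estimator of \citet{Jones1991} is
\begin{equation}\label{jones}
\hat f_h(y)=\frac{\hat\mu}{n}\sum_{i=1}^n\frac{1}{Y_i}K_h(y-Y_i),\qquad
\hat\mu=\Big(\frac1n\sum_{i=1}^n\frac1{Y_i}\Big)^{-1},
\end{equation}
with $K_h(\cdot)=K(\cdot/h)/h$. Its mean squared error is $\MSE(h,y)=E[(\hat f_h(y)-f(y))^2]$. We set $f=0$ on $(-\infty,0]$, denote convolution by $\circ$, and write $R(K)=\int K^2$, $\mu_2(K)=\int u^2K(u)du$ and
\[
\gamma(y)=\frac{\mu f(y)}{y},\qquad \sigma^2=\gamma(y)R(K),\qquad
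\beta=\frac12\mu_2(K)f''(y),\qquad c=E\Big[\frac1X\Big]\in(0,\infty].
\]
The symbol $\sim$ means that a ratio tends to one, and $\asymp$ that it is eventually bounded away from zero and infinity. Order conditions on $F(x)$ refer to $x\downarrow0$. The classical expansion is
\begin{equation}\label{classical}
\MSE(h,y)=\AMSE(h,y)+o\Big(h^4+\frac1{nh}\Big),\qquad
\AMSE(h,y)=\beta^2h^4+\frac{\sigma^2}{nh}.
\end{equation}

The effect of the small observations is described by two sequences,
\begin{equation}\label{av}
a_n=E\Big[\frac{\mu}{\mu+nX}\Big],\qquad v_n=E\Big[\frac{n\mu X}{(\mu+nX)^2}\Big].
\end{equation}
We always have $0<v_n\le a_n\to0$, and both $na_n$ and $nv_n$ increase to $\mu c$.

Our hypotheses concern only the kernel, the bandwidth and the behaviour of $f$ near $y$:
\begin{itemize}
\item[(A.1)] $K$ is bounded and symmetric, $\int K=1$, $\int u^2|K(u)|du<\infty$ and $uK(u)\to0$ as $u\to\infty$;
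\item[(A.2)] $h=h_n\to0$ and $nh\to\infty$;
\item[(A.3)] $y>0$ and $f$ is continuous at $y$;
\item[(A.4)] $f$ is twice continuously differentiable near $y$, and $u^3K(u)\to0$ as $u\to\infty$.
\end{itemize}
The two decay conditions on $K$ follow from $\int u^2|K|<\infty$ whenever $|K|$ is ultimately monotone. They allow us to assume smoothness only locally. We fix $\delta\in(0,y/4]$ such that $f$ is bounded on $[y-2\delta,y+2\delta]$, and twice continuously differentiable there under (A.4), and we put $I=[y-\delta,y+\delta]$.

\begin{theorem}\label{th:mse}
Under (A.1) to (A.3),
\begin{align}
E\big[\hat f_h(y)\big]&=(K_h\circ f)(y)+f(y)a_n+o(a_n)+O(1/n),\label{mean}\\
\Var\big[\hat f_h(y)\big]&=\frac{\sigma^2}{nh}+f(y)^2v_n+o\Big(\frac1{nh}+v_n\Big).\label{var}
\end{align}
If (A.4) also holds, then
\begin{equation}\label{mse}
\begin{split}
\MSE(h,y)={}&\beta^2h^4+\frac{\sigma^2}{nh}+2\beta f(y)(a_n+v_n)h^2+f(y)^2\Lambda_n\\
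&+o\Big(h^4+a_nh^2+\frac1{nh}\Big),
\end{split}
\end{equation}
where
\begin{equation}\label{Lambda}
\Lambda_n=E\big[(\min\{\hat\mu/\mu,2\}-1)^2\big]=(v_n+a_n^2)(1+o(1))+O(1/n)
\end{equation}
does not depend on $h$, $y$ or $K$.
\end{theorem}

The term $f(y)^2\Lambda_n$ may be much larger than all the others, but the remainder in \eqref{mse} contains no multiple of it. This precision is what will allow us to locate the optimal bandwidth. We first determine when each conclusion of Theorem 2.1 of \citet{Borrajo2017} is true.

\begin{corollary}\label{cor:iff}
Assume (A.1) to (A.3), and also (A.4) in parts (b) and (c). For the converse statements assume $f(y)>0$.
\begin{itemize}
\item[(a)] If $c<\infty$, then $E[\hat f_h(y)]=(K_h\circ f)(y)+O(1/n)$ and
\[
\Var\big[\hat f_h(y)\big]=n^{-1}\big[(K_h^2\circ\gamma)(y)-(K_h\circ f)^2(y)\big]+O(1/n).
\]
Conversely, the formula for the mean implies $c<\infty$.
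\item[(b)] If $F(x)=o(x^{4/5})$, then \eqref{classical} holds. Conversely, if \eqref{classical} holds for one sequence $h\asymp n^{-1/5}$, then $F(x)=o(x^{4/5})$.
\item[(c)] If $F(x)=O(x^{4/5})$ and $h\asymp n^{-1/5}$, then $\MSE(h,y)=O(n^{-4/5})$. Conversely, if some bandwidth sequence attains this rate, then $F(x)=O(x^{4/5})$.
\end{itemize}
\end{corollary}

For the integrated error, $\MISE(h)=E\int(\hat f_h-f)^2$, the small observations act differently. They replace the factor $\mu c/n$ in the classical variance term by $v_n$.

\begin{theorem}\label{th:mise}
Assume (A.1), $R(f)<\infty$ and $h\to0$. Then
\[
\MISE(h)\sim R(K_h\circ f-f)+\frac{R(K)v_n}{h}.
\]
\end{theorem}

The hypothesis on $f$ cannot be weakened, since the MISE is infinite when $R(f)=\infty$.

\subsection{The smooth bootstrap}

Following \citet{Cao1993}, the first resampling method of \citet{Borrajo2017} draws from the length-biased version of a pilot estimate. Let $\hat f_g$ be \eqref{jones} with a kernel $L$ and a bandwidth $g$ such that
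\begin{itemize}
\item[(A.5)] $L$ is a symmetric density on $[-1,1]$ with three continuous derivatives on $\mathbb R$, $g\to0$ and $n^{1/5}g/\log n\to\infty$.
\end{itemize}
This includes the usual order $g\asymp n^{-1/7}$. The pilot may put mass on negative values, so we take as bootstrap population the density $f^*=\hat f_g/\int_0^\infty\hat f_g$ on $(0,\infty)$. Let $\hat f_h^*$ be \eqref{jones} computed from $n$ independent draws from the density proportional to $xf^*(x)$. Let $\MSE^*(h,y)=E^*[(\hat f_h^*(y)-f^*(y))^2]$, where $E^*$ is conditional on the data.

\begin{theorem}\label{th:boot}
Under (A.1) to (A.5), with probability one,
\[
\MSE^*(h,y)=\AMSE(h,y)+o\Big(h^4+\frac1{nh}\Big).
\]
If $f(y)>0$ and $h\asymp n^{-1/5}$, then $\MSE^*(h,y)/\MSE(h,y)\to1$, almost surely or in probability, if and only if $F(x)=o(x^{4/5})$.
\end{theorem}

Thus the bootstrap error expansion in Theorem 2.3 of \citet{Borrajo2017} needs no inverse moments. The bootstrap reproduces the classical formula even when the true error does not follow it.

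\subsection{Removing the smallest observation}

Let $\tilde f_h$ be \eqref{jones} computed from the sample without its minimum. Discarding extreme terms is a classical way to stabilise a sum \citep{Mori1976}, and truncation of large weights at a chosen level is common in importance sampling \citep{Ionides2008,Orenstein2022}. It is also known that small denominators can slow down every estimator of an inverse-weighted mean \citep{Khan2010}. We show that here one deletion, with no level to choose, already gives the best rate.

For $n\ge2$ define $t_n>0$ and $\rho_n$ by
\[
nE\big[\min(1,t_n/Y)^2\big]=1,\qquad \rho_n=E\big[\min(1,t_n/X)\big].
\]
Let $\mathcal N$ be the set of densities $f_1=f\psi$ such that $1/2\le\psi\le2$ and, on $I$, $\psi$ is twice continuously differentiable with $|\psi'|,|\psi''|\le1$. We write $E_{f_1}$ for expectation under length-biased sampling from $f_1$.

\begin{theorem}\label{th:del}
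Assume (A.1), (A.3), (A.4) and $f(y)>0$.
\begin{itemize}
\item[(a)] The mean squared error of $\tilde f_h(y)$ has the expansion \eqref{classical} for all bandwidth sequences satisfying (A.2) if and only if $F(x)=o(x^{2/3})$.
\item[(b)] Whatever the behaviour of $F$ at the origin, for $h\asymp n^{-1/5}$,
\[
\sup_{f_1\in\mathcal N}E_{f_1}\big[(\tilde f_h(y)-f_1(y))^2\big]
\asymp\inf_{\hat\theta}\sup_{f_1\in\mathcal N}E_{f_1}\big[(\hat\theta-f_1(y))^2\big]
\asymp n^{-4/5}+\rho_n^2,
\]
where the infimum is over all estimators, including those that use knowledge of $f$.
\end{itemize}
\end{theorem}

\section{Bandwidth selection}

In this section $\mu_2(K)\ne0$. The statements apply to any choice of the minimisers involved. These exist for large $n$ if, for instance, $K$ is continuous.

\subsection{Local bandwidths}

Suppose $f(y)>0$ and $f''(y)\ne0$. The minimiser of the AMSE and its bootstrap version in closed form are
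\[
h_{\AMSE}=\Big(\frac{\sigma^2}{4\beta^2n}\Big)^{1/5},\qquad
\hat h(y)=\Big(\frac{\hat\mu\hat f_g(y)R(K)}{ny\mu_2^2(K)\hat f_g''(y)^2}\Big)^{1/5}.
\]
A large bandwidth can have zero bias at $y$ by accident. To exclude this, fix $h_0\in(0,1]$ so small that $|(K_h\circ f)(y)-f(y)|\ge|\beta|h^2/2$ for $h\le h_0$. Let $h_{\MSE}$ minimise $\MSE(h,y)$ over $[1/n,h_0]$.

\begin{theorem}\label{th:local}
Assume (A.1), (A.3), (A.4), $f(y)>0$ and $\beta\neq0$.
\begin{itemize}
\item[(a)] We have $h_{\MSE}\sim\bar h_n$, where $\bar h_n$ is the unique positive root of
\begin{equation}\label{root}
4\beta^2h^5+4\beta f(y)(a_n+v_n)h^3=\sigma^2/n.
\end{equation}
\item[(b)] We have $h_{\MSE}\sim h_{\AMSE}$ if and only if $F(x)=o(x^{2/5})$. Under (A.5), the same condition is necessary and sufficient for $\hat h(y)/h_{\MSE}\to1$ in probability.
\item[(c)] If $n^{2/5}a_n\to\infty$, then
\[
h_{\MSE}\sim
\begin{cases}
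\big[\sigma^2/\{4\beta f(y)n(a_n+v_n)\}\big]^{1/3},&\beta>0,\\[3pt]
\big[f(y)(a_n+v_n)/|\beta|\big]^{1/2},&\beta<0.
\end{cases}
\]
\end{itemize}
\end{theorem}

In case (c), even the order of the optimal bandwidth depends on the sign of the curvature. The normalisation biases $\hat f_h(y)$ upwards, and additional smoothing offsets this only where the smoothing bias is negative.

\subsection{Global bandwidths}

Let $h_{\MISE}$ minimise the MISE over $h>0$. The closed form bootstrap selector of \citet{Borrajo2017} is
\[
\hat h=\Big(\frac{R(K)\hat\mu\hat c}{n\mu_2^2(K)R(\hat f_g'')}\Big)^{1/5},\qquad
\hat c=\frac{\hat\mu}{n}\sum_{i=1}^n\frac1{Y_i^2}.
\]

\begin{theorem}\label{th:global}
Assume (A.1) and $R(f)<\infty$.
\begin{itemize}
\item[(a)] If $R(K_h\circ f-f)\sim Jh^s$ as $h\to0$, with $J,s>0$, then
\[
h_{\MISE}\sim\Big(\frac{R(K)v_n}{sJ}\Big)^{1/(s+1)}.
\]
\item[(b)] If $f$ has a square integrable weak second derivative on $\mathbb R$, then $c<\infty$ and, for $h\to0$,
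\[
\MISE(h)\sim\frac14h^4\mu_2^2(K)R(f'')+\frac{R(K)\mu c}{nh}.
\]
Under (A.5), moreover, $\hat h/h_{\MISE}\to1$ in probability.
\end{itemize}
\end{theorem}

\section{Examples}

Take a nonnegative kernel satisfying our hypotheses and the gamma density $f(x)=x^{\alpha-1}e^{-x}/\Gamma(\alpha)$, so that $\mu=\alpha$ and $F(x)\asymp x^\alpha$. For $\alpha<1$, the substitution $x=\alpha t/n$ in \eqref{av} and monotone convergence give
\[
a_n\sim\Gamma(1-\alpha)(\alpha/n)^\alpha,\qquad v_n\sim\alpha a_n.
\]
In this range $t_n\asymp n^{-1/(1+\alpha)}$ and $\rho_n\asymp n^{-\alpha/(1+\alpha)}$. For $\alpha=1$ we have $a_n\sim v_n\sim n^{-1}\log n$, and for $\alpha>1$ we have $a_n\sim v_n\sim\alpha/\{(\alpha-1)n\}$. Table \ref{tab} collects the pointwise consequences. For example, when $\alpha=1/2$ the error of Jones' estimator is at best of order $n^{-1/2}$, and one deletion reduces it to $O(n^{-2/3})$.

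\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}\hline
Shape & MSE of $\hat f_h(y)$ & MSE of $\tilde f_h(y)$ & $h_{\MSE}$\\\hline
$\alpha>4/5$ & $\sim\AMSE$ & $\sim\AMSE$ & $\sim h_{\AMSE}$\\
$2/3<\alpha<4/5$ & $\sim f(y)^2v_n\asymp n^{-\alpha}$ & $\sim\AMSE$ & $\sim h_{\AMSE}$\\
$2/5<\alpha<2/3$ & $\sim f(y)^2v_n\asymp n^{-\alpha}$ & $O(n^{-2\alpha/(1+\alpha)})$ & $\sim h_{\AMSE}$\\
$0<\alpha<2/5$ & $\sim f(y)^2v_n\asymp n^{-\alpha}$ & $O(n^{-2\alpha/(1+\alpha)})$ & $\asymp n^{-(1-\alpha)/3}$\\\hline
\end{tabular}
\caption{Gamma densities at a point with $f''(y)\ne0$. The errors refer to $h\asymp n^{-1/5}$.}\label{tab}
\end{table}

For the global error, let $K^{\rm ft}$ be the Fourier transform of $K$. If $1/2<\alpha<5/2$, Plancherel's identity and monotone convergence give
\[
R(K_h\circ f-f)\sim J_\alpha h^{2\alpha-1},\qquad
J_\alpha=\frac1{2\pi}\int|1-K^{\rm ft}(u)|^2|u|^{-2\alpha}du.
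\]
By Theorem \ref{th:global}(a), $h_{\MISE}$ has order $n^{-1/2}$ for $1/2<\alpha<1$, order $(n^{-1}\log n)^{1/2}$ for the exponential density, and order $n^{-1/(2\alpha)}$ for $1<\alpha<5/2$. Part (b) applies for $\alpha>5/2$.

Consider also the six densities simulated by \citet{Borrajo2017}. Four are normal densities or normal mixtures, which are positive at the origin when restricted to $(0,\infty)$. The other two contain a gamma component of shape $2.25$. None has five inverse moments, but all satisfy $F(x)=O(x)$, so Corollary \ref{cor:iff} establishes \eqref{classical} for them.

\section{Conclusions}

The sequences $a_n$ and $v_n$ describe the effect of small observations on Jones' estimator for every behaviour of the population at the origin. The classical pointwise formulas hold far beyond the range of five inverse moments, and we have found exactly where they stop. Past that point the smooth bootstrap does not detect the additional error. Removing the smallest observation reduces that error to the order that no estimator can avoid. These conclusions are asymptotic, and we have not studied their accuracy by simulation.

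\section{Further extensions}

Suppose that $f_Y=\omega f/\mu_\omega$, where $\omega>0$ is known and continuous at $y$, and $\mu_\omega=E[\omega(X)]<\infty$. Replace the weights $1/Y_i$ in \eqref{jones} by $1/\omega(Y_i)$, $\mu$ by $\mu_\omega$, $\gamma$ by $\mu_\omega f/\omega$, $X$ by $\omega(X)$ in $c$ and in \eqref{av}, and $F$ by $F_\omega(x)=P(\omega(X)\le x)$.

Then Theorem \ref{th:mse}, Corollary \ref{cor:iff} and the statements on $h_{\MSE}$ in Theorem \ref{th:local} that do not involve $\hat h(y)$ remain true. So does Theorem \ref{th:del}(a), if an observation with the smallest $\omega(Y_i)$ is removed. Their proofs use only that $W=\mu_\omega/\omega(Y)$ satisfies $E[W\varphi(Y)]=E[\varphi(X)]$ and is bounded for $Y$ near $y$, and that $\gamma$ is continuous at $y$. Theorem \ref{th:mise} remains true if in addition $F_\omega(x)=o(x^{1/2})$, which for length-biased data follows from $R(f)<\infty$.

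\appendix

\section{Proof of Theorem \ref{th:mse}}

Powers of the denominator of \eqref{jones} need not be integrable, so we do not expand it in a series. We compare it instead with the denominator obtained by leaving out one or two observations.

Put $W_i=\mu/Y_i$ and $d_i=W_i/(n+W_i)$. We write $W=\mu/Y$ for a generic weight, and a bar denotes a sample mean. Since $E[W\varphi(Y)]=E[\varphi(X)]$,
\[
EW_1=1,\qquad Ed_1\le1/n,\qquad E[W_1d_1]=a_n,\qquad nE[d_1^2]=v_n.
\]
Let $r(t)=1/\max(t,1/2)$. For $t\ge0$, $u>0$ and $d=u/(1+u)$,
\begin{equation}\label{elem}
\begin{gathered}
0\le r(t)-r(t+u)\le\min(2,4u)\le6d,\\
ur(t+u)\le\min(1,2u)\le3d,\qquad t\{r(t)-r(t+u)\}\le3d.
\end{gathered}
\end{equation}
The last bound follows from the first if $t<1/2$. Otherwise its left side is $u/(t+u)\le2d$. Define
\begin{gather*}
S_1=\bar W-W_1/n,\qquad S_{12}=\bar W-(W_1+W_2)/n,\\
N=r(\bar W)=\min(\hat\mu/\mu,2),\qquad N_1=r(S_1),\qquad N_{12}=r(S_{12}),
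\end{gather*}
and let $p_n=EN$ and $q_n=EN^2$.

Let $\mathcal B$ be the event that the sum of the $W_i$, with the two largest omitted, is less than $n/2$, and put $\Pi_n=P(\mathcal B)$. For $T>0$, that sum is at least $\sum_i(W_i\wedge T)-2T$, and $E[W\wedge T]\ge1-F(\mu/T)$. Hoeffding's inequality therefore gives
\begin{equation}\label{bad}
\Pi_n\le\exp\{-n/(32T^2)\}\qquad\text{if }F(\mu/T)\le1/4\text{ and }n\ge16T.
\end{equation}
In particular, $\Pi_n$ is exponentially small for fixed $f$.

We also use two standard variance bounds. If $U$ is a bounded symmetric function of the sample and $U_1$ is a function of $Y_2,\ldots,Y_n$, then
\begin{equation}\label{ES}
n\Var\big(E[U\mid Y_1]\big)\le\Var U\le nE[(U-U_1)^2].
\end{equation}
The first follows by orthogonal projection, and the second is the inequality of \citet{Efron1981}.

\begin{lemma}\label{lem:N}
For all $f$ and $n\ge3$, $|p_n-1|\le6(a_n+1/n)+\Pi_n$ and $\Var N\le36v_n$. For fixed $f$,
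\begin{gather*}
p_n-1=a_n(1+o(1))+O(1/n),\qquad \Var N=v_n(1+o(1))+O(1/n),\\
n^{-1}E[N^2W_1^2]\sim v_n.
\end{gather*}
\end{lemma}

\noindent\textit{Proof.}
We have $E[NW_1]=E[N\bar W]\in[1-\Pi_n,1]$. By independence $E[N_1(W_1-1)]=0$, so
\begin{equation}\label{pid}
p_n-E[NW_1]=E[(N_1-N)(W_1-1)].
\end{equation}
The two inequalities follow from \eqref{elem}, \eqref{ES} and \eqref{pid}.

By \eqref{elem}, the ratios $\{r(t)-r(t+u)\}/d$ and $ur(t+u)/d$ are bounded. For $t\ge1/2$ they equal $(1+u)/\{t(t+u)\}$ and $(1+u)/(t+u)$, which tend to one as $t\to1$, uniformly in $u>0$. Hence there is a bounded function $\varepsilon(t)$, tending to zero as $t\to1$, such that
\[
|N_1-N-d_1|\le\varepsilon(S_1)d_1,\qquad |NW_1/n-d_1|\le\varepsilon(S_1)d_1.
\]
Here $S_1$ is independent of $Y_1$, and $E[\varepsilon(S_1)^2]\to0$ by the law of large numbers. The second bound gives the last assertion of the lemma. The first bound and \eqref{pid} give the expansion of $p_n$.

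The first bound also gives $nE[(N_1-N)^2]\sim v_n$ and $E[N\mid Y_1]=EN_1-d_1(1+o(1))$, uniformly in $Y_1$. Since $n(Ed_1)^2\le1/n$, both sides of \eqref{ES} for $U=N$ are $v_n(1+o(1))+O(1/n)$. \hfill$\square$

\medskip
The next lemma separates the normalisation from the smoothing. Put
\[
\kappa_h=\sup_{x\notin I}|K_h(y-x)|,\qquad s_h=\int_IK_h^2(y-x)\gamma(x)dx.
\]
Under (A.1), $\kappa_h$ is bounded and tends to zero with $h$. Under (A.4), $\kappa_h=o(h^2)$.

\begin{lemma}\label{lem:sep}
Let $1/n\le h\le1$. Let $\varphi$ be either $K_h(y-\cdot)$ or $K_h(y-\cdot)1_I$, and put $\kappa=\kappa_h$ or $\kappa=0$, respectively. With $A_i=W_i\varphi(Y_i)$ and $m=EA_1$,
\begin{align*}
E[N\bar A]&=p_nm+O(n^{-1}+\kappa a_n),\\
E[(N\bar A)^2]&=q_n(m^2+s_h/n)+O(n^{-1}+\kappa a_n).
\end{align*}
The constants depend only on $K$, $y$, $\delta$ and upper bounds for $\mu$ and $\sup_If$.
\end{lemma}

\noindent\textit{Proof.}
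On $\{Y_1\in I\}$ we have $d_1\le2\mu/(ny)$. Splitting according to this event gives
\[
E|A_1|=O(1),\qquad E[|A_1|d_1]=O(n^{-1}+\kappa a_n).
\]
By symmetry and independence,
\begin{equation}\label{first}
E[N\bar A]=E[NA_1]=p_nm+mE[N_1-N]-E[(N_1-N)A_1],
\end{equation}
and \eqref{elem} proves the first claim. For the second, write
\[
E[(N\bar A)^2]=(1-n^{-1})E[N^2A_1A_2]+n^{-1}E[N^2A_1^2].
\]
We have $0\le N_{12}^2-N^2\le24(d_1+d_2)$ and $E[N_{12}^2A_1A_2]=m^2EN_{12}^2$. Thus the first term is $q_nm^2+O(n^{-1}+\kappa a_n)$.

On $\{Y_1\in I\}$ we have $N^2=N_1^2+O(1/n)$. Also $EN_1^2=q_n+O(1/n)$ and $E[A_1^21_I(Y_1)]=s_h=O(1/h)=O(n)$. This event therefore contributes $q_ns_h/n+O(1/n)$ to the second term. By \eqref{elem}, its complement contributes at most $\kappa^2n^{-1}E[N^2W_1^2]\le9\kappa^2v_n=O(\kappa a_n)$. \hfill$\square$

\medskip
Put $m_I=\int_IK_h(y-x)f(x)dx$ and $b_h=(K_h\circ f)(y)-f(y)$, so that $|b_h-m_I+f(y)|\le\kappa_h$. As $h\to0$, dominated convergence gives $m_I\to f(y)$ and $hs_h\to\sigma^2$. Under (A.4), Taylor's formula on $I$, the symmetry of $K$ and $\int_{|u|>\delta/h}|K|=o(h^2)$ give
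\begin{equation}\label{taylor}
m_I-f(y)=\beta h^2+o(h^2),\qquad b_h=\beta h^2+o(h^2).
\end{equation}

\medskip\noindent\textit{Mean.}
Take $\varphi=K_h(y-\cdot)$. Then $\hat f_h(y)=\bar A/\bar W$ coincides with $N\bar A$ outside $\mathcal B$, and both are bounded in absolute value by $\sup|K|/h=O(n)$. Their first two moments thus differ by $O(n^2\Pi_n)$. Lemmas \ref{lem:N} and \ref{lem:sep} now give \eqref{mean}.

\medskip\noindent\textit{Variance.}
Write $N\bar A=V+U$, where $V$ contains the terms of $\bar A$ with $Y_i\in I$ and $U$ contains the others. The two lemmas, with $\kappa=0$, give
\[
\Var V=m_I^2\Var N+\frac{q_ns_h}{n}+O(1/n)=f(y)^2v_n+\frac{\sigma^2}{nh}+o\Big(v_n+\frac1{nh}\Big).
\]
Let $U_1$ be $U$ with $W_1$ replaced by zero. By \eqref{elem},
\[
|U-U_1|\le\kappa_h\{NW_1/n+(N_1-N)S_1\}\le6\kappa_hd_1.
\]
Hence $\Var U\le36\kappa_h^2v_n=o(v_n)$ by \eqref{ES}. The Cauchy--Schwarz inequality for the covariance of $U$ and $V$ completes the proof of \eqref{var}.

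\medskip\noindent\textit{Mean squared error.}
Substituting $m=f(y)+b_h$ in Lemma \ref{lem:sep} gives, for $1/n\le h\le1$ and with constants as in that lemma,
\begin{equation}\label{finite}
\begin{split}
\MSE(h,y)={}&f(y)^2\Lambda_n+2f(y)b_h(q_n-p_n)+q_n\Big(b_h^2+\frac{s_h}{n}\Big)\\
&+O(n^{-1}+\kappa_ha_n+n^2\Pi_n).
\end{split}
\end{equation}
Here $\Lambda_n=q_n-2p_n+1=\Var N+(p_n-1)^2$, so Lemma \ref{lem:N} gives \eqref{Lambda}. It also gives $q_n\to1$ and
\[
q_n-p_n=\Var N+p_n(p_n-1)=a_n+v_n+o(a_n)+O(1/n).
\]
Together with \eqref{taylor} and $\kappa_h=o(h^2)$, this proves \eqref{mse}. \hfill$\square$

\section{Proof of Corollary \ref{cor:iff}}

\begin{lemma}\label{lem:tail}
For $0<\alpha<1$, the statements $F(x)=O(x^\alpha)$, $a_n=O(n^{-\alpha})$ and $v_n=O(n^{-\alpha})$ are equivalent. The same holds with $o$ in place of $O$.
\end{lemma}

\noindent\textit{Proof.}
We have $a_n=\int_0^\infty F(\mu t/n)(1+t)^{-2}dt$, and $t^\alpha(1+t)^{-2}$ is integrable. So the first statement implies the second, using dominated convergence in the case of $o$. The second implies the third because $v_n\le a_n$.

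Finally, $t/(1+t)^2\ge2/9$ on $[1/2,2]$. For $x\le\mu$ and $n=\lceil\mu/x\rceil$, the event $x/2<X\le x$ implies $1/2\le nX/\mu\le2$. Hence $F(x)-F(x/2)\le\frac92v_{\lceil\mu/x\rceil}$. Summing this bound over $x,x/2,x/4,\ldots$ shows that the third statement implies the first. \hfill$\square$

\medskip
(a) If $c<\infty$, then $a_n=O(1/n)$. Thus $p_n$ and $q_n$ are $1+O(1/n)$, and Lemma \ref{lem:sep} gives the mean and $\Var[\hat f_h(y)]=s_h/n+O(1/n)$. The stated formula follows because $0\le(K_h^2\circ\gamma)(y)-s_h\le\kappa_h^2\mu c$ and $(K_h\circ f)(y)=O(1)$. Conversely, the formula for the mean and \eqref{mean} imply that $na_n$ is bounded, so $c<\infty$.

(c) The direct part follows from \eqref{mse}, \eqref{Lambda} and Lemma \ref{lem:tail}. Conversely, $\MSE(h,y)=O(n^{-4/5})$ and \eqref{var} imply $v_n=O(n^{-4/5})$, and Lemma \ref{lem:tail} applies.

(b) If $F(x)=o(x^{4/5})$, then $a_n$, $v_n$ and $\Lambda_n$ are $o(n^{-4/5})$. Since $h^4+(nh)^{-1}\ge n^{-4/5}$, \eqref{mse} reduces to \eqref{classical}. Conversely, suppose \eqref{classical} holds with $h\asymp n^{-1/5}$. By (c) and Lemma \ref{lem:tail}, $a_n=O(n^{-4/5})$. Then \eqref{mse} gives $\MSE-\AMSE=f(y)^2v_n+o(n^{-4/5})$. Hence $v_n=o(n^{-4/5})$, and so $F(x)=o(x^{4/5})$. \hfill$\square$

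\section{Proof of Theorem \ref{th:mise}}

Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R)$. Since $F(x)^2\le x\int_0^xf^2=o(x)$, Lemma \ref{lem:tail} gives $a_n^2=o(1/n)$. As $v_n\ge v_1/n$, it follows that $a_n^2=o(v_n)$ and $\Lambda_n=O(v_n)$.

Put $M=\|K_h\|=(R(K)/h)^{1/2}$, $A_i=W_iK_h(\cdot-Y_i)$, $m=EA_1=K_h\circ f$ and $D_i=A_i-m$. Then
\[
\|A_i\|=MW_i,\qquad \|m\|\le\min\Big(M,\|f\|\int|K|\Big),\qquad \|\hat f_h-N\bar A\|\le M1_{\mathcal B}.
\]
Identity \eqref{first} holds in $L^2(\mathbb R)$. With Lemma \ref{lem:N} and $a_n\ge a_1/n$, it gives
\begin{equation}\label{l2bias}
\|E\hat f_h-m\|=O(Ma_n)\qquad\text{uniformly in }h>0.
\end{equation}

Next write $N\bar A-m=N\bar D+(N-1)m$. The last term has mean squared norm $O(v_n)$, which is $o(M^2v_n)$ because $M\to\infty$. Moreover,
\[
E\|N\bar D\|^2=n^{-1}E\big[N^2\|D_1\|^2\big]+(1-n^{-1})E\big[N^2\langle D_1,D_2\rangle\big].
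\]
Since $\|D_1\|=MW_1+O(1)$, the first term is $M^2v_n(1+o(1))$ by Lemma \ref{lem:N} and Minkowski's inequality.

For the second term, condition on $S_{12}=t$, which is independent of $(Y_1,Y_2)$. The values $t<1/2$ contribute at most $4\Pi_n(E\|D_1\|)^2\le16M^2\Pi_n$ in absolute value. For $t\ge1/2$ we have $N^2=H(u_1,u_2)$, where $u_i=W_i/n$ and $H(u_1,u_2)=(t+u_1+u_2)^{-2}$. Because $D_1$ and $D_2$ are independent and centred, we may replace $H$ in the expectation by
\[
H(u_1,u_2)-H(u_1,0)-H(0,u_2)+H(0,0).
\]
The function $H$, its first derivatives and its mixed derivative are bounded by $4$, $16$ and $96$, respectively. This difference is therefore at most $96(u_1\wedge1)(u_2\wedge1)\le384d_1d_2$ in absolute value. The resulting contribution is bounded by
\[
384\big(E[\|D_1\|d_1]\big)^2\le384M^2(a_n+1/n)^2=o(M^2v_n).
\]
We have shown that $E\|\hat f_h-m\|^2\sim M^2v_n$. Finally,
\[
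\MISE(h)=\|m-f\|^2+E\|\hat f_h-m\|^2+2\langle E\hat f_h-m,m-f\rangle.
\]
By \eqref{l2bias} and $a_n^2=o(v_n)$, the last term is $o(\|m-f\|^2+M^2v_n)$. \hfill$\square$

\section{Proof of Theorem \ref{th:boot}}

We first show that, almost surely,
\begin{equation}\label{pilot}
\hat\mu\to\mu,\qquad \sup_I|\hat f_g^{(j)}-f^{(j)}|\to0\quad(j=0,2).
\end{equation}
The first limit is the strong law. Write $\hat f_g^{(j)}=(\hat\mu/\mu)H_j$, with $H_j(x)=n^{-1}\sum_iW_i(L_g)^{(j)}(x-Y_i)$. For $x\in I$ and $g<\delta$, only observations in $[y-2\delta,y+2\delta]$ contribute. Hence $EH_j=L_g\circ f^{(j)}\to f^{(j)}$ uniformly on $I$, and the summands are $O(g^{-3})$ with variance $O(g^{-5})$. By Bernstein's inequality, for each $\epsilon>0$ there is $C_\epsilon>0$ such that
\[
P\big(|H_j(x)-EH_j(x)|>\epsilon\big)\le2\exp(-C_\epsilon ng^5),\qquad x\in I.
\]
On $I$, the functions $H_j$ and $EH_j$ have Lipschitz constants $O(g^{-4})=o(n)$. Since $ng^5/\log n\to\infty$, a union bound over a grid of mesh $1/n$ and the Borel--Cantelli lemma prove \eqref{pilot}.

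Let $\hat p=\int_0^\infty\hat f_g\le1$. Once $g<\epsilon$, we have $\hat p\ge\hat\mu n^{-1}\sum_iY_i^{-1}1(Y_i>\epsilon)$, which tends to $1-F(\epsilon)$. So $\hat p\to1$ almost surely. Also $\hat f_g$ has mean $\hat\mu$ and vanishes below $-g$, so the mean $\mu^*$ of $f^*$ tends to $\mu$.

Fix a data sequence for which all these limits hold, and mark with an asterisk the quantities of Appendix A computed for $f^*$. Since $\sup f^*=O(1/g)$, splitting the integral at $x=1$ gives
\[
v_n^*\le a_n^*=\int_0^\infty\frac{\mu^*f^*(x)}{\mu^*+nx}dx=O\Big(\frac{\log n}{ng}\Big)=o(n^{-4/5}).
\]
Bound \eqref{bad} applies with $T$ a large multiple of $1/g$, and shows that $n^2\Pi_n^*=O(1/n)$. By the inequalities in Lemma \ref{lem:N}, $p_n^*-1$, $q_n^*-1$ and $\Lambda_n^*$ are all $o(n^{-4/5})$. The constants in \eqref{finite} remain bounded along the sequence $f^*$, so
\[
\MSE^*(h,y)=(1+o(1))\big(b_h^{*2}+s_h^*/n\big)+o(n^{-4/5}).
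\]
By \eqref{pilot}, $f^*$ and its second derivative converge uniformly on $I$ to $f$ and $f''$. Hence $hs_h^*\to\sigma^2$ and, as in \eqref{taylor}, $b_h^*=\beta h^2+o(h^2)$. This proves the expansion.

If $f(y)>0$ and $h\asymp n^{-1/5}$, then $\AMSE\asymp n^{-4/5}$ and $\MSE^*/\AMSE\to1$ almost surely. The last assertion now follows from Corollary \ref{cor:iff}(b). \hfill$\square$

\section{Proof of Theorem \ref{th:del}}

In this appendix $\|U\|_p=(E|U|^p)^{1/p}$.

\medskip\noindent\textit{The denominator.}
Let $\tilde W=n^{-1}(\sum_iW_i-\max_iW_i)$. For $\tau>0$, put $x_i=(W_i-\tau)_+$ and $Q=\sum_ix_i-\max_ix_i$. Then
\[
\sum_{i\ne j}x_ix_j=\sum_ix_i\Big(\sum_jx_j-x_i\Big)\ge Q\sum_ix_i\ge Q^2,
\]
so independence gives $\|Q\|_2\le nE(W-\tau)_+$. Since $n\tilde W=\sum_i(W_i\wedge\tau)-\max_i(W_i\wedge\tau)+Q$ and $E[W\wedge\tau]=1-E(W-\tau)_+$, we obtain, for every $\tau>0$,
\begin{equation}\label{trim}
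\|\tilde W-1\|_2\le n^{-1/2}\|W\wedge\tau\|_2+\tau/n+2E(W-\tau)_+.
\end{equation}
Let $\chi_n(x)=\min(1,t_n/x)$ and $\tau_n=\mu/t_n$. Then $W\wedge\tau_n=\tau_n\chi_n(Y)$ and $\|\chi_n(Y)\|_2=n^{-1/2}$, so
\[
\rho_n=E[W\chi_n(Y)]=\tau_n/n+E(W-\tau_n)_+.
\]
Thus \eqref{trim} gives $\|\tilde W-1\|_2\le2\rho_n$. By the Cauchy--Schwarz inequality, for every $\tau>0$,
\begin{equation}\label{rho}
\rho_n\le n^{-1/2}\|W\wedge\tau\|_2+E(W-\tau)_+.
\end{equation}
In particular, $\rho_n\to0$.

\medskip\noindent\textit{The estimator.}
Put $Z=r(\tilde W)-1$, which does not depend on $h$ and satisfies
\[
1-\tilde W\le|Z|\le\min(1,4|\tilde W-1|).
\]
Let $B_i=W_iK_h(y-Y_i)1_I(Y_i)$ and $G=\bar B-m_I$. The $B_i$ are bounded by $O(1/h)$, with mean $m_I$ and second moment $s_h$. Hence $EG^2\sim\sigma^2/(nh)$ and $EG^4=O((nh)^{-2})$.

Outside $\mathcal B$ we have $1+Z=1/\tilde W\le2$. The observations not in $I$ contribute at most $\kappa_h$ to $\tilde f_h(y)$, and restoring the deleted term to $\bar B$ changes it by $O(1/(nh))$. On $\mathcal B$, both $\tilde f_h(y)$ and $(1+Z)\bar B$ are $O(n)$. Therefore
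\begin{equation}\label{approx}
\big\|\tilde f_h(y)-(1+Z)(m_I+G)\big\|_2=O\Big(\kappa_h+\frac1{nh}+n\Pi_n^{1/2}\Big).
\end{equation}
We have $\|GZ\|_2\le\|G\|_4\|Z\|_2^{1/2}$ and $\|Z\|_2\le8\rho_n\to0$. With \eqref{taylor}, this gives
\begin{equation}\label{rep}
\big\|\tilde f_h(y)-f(y)-\{\beta h^2+G+f(y)Z\}\big\|_2=o\big(h^2+(nh)^{-1/2}\big).
\end{equation}

\medskip\noindent\textit{Part (a).}
The identity
\[
F(\mu/t)=E[W1(W\ge t)]=tP(W\ge t)+\int_t^\infty P(W>u)du
\]
shows that $F(x)=o(x^{2/3})$ if and only if $P(W>t)=o(t^{-5/3})$ as $t\to\infty$. If this holds, then $E[(W\wedge\tau)^2]=o(\tau^{1/3})$ and $E(W-\tau)_+=o(\tau^{-2/3})$. Taking $\tau=n^{3/5}$ in \eqref{rho} gives $\rho_n=o(n^{-2/5})$. The term $f(y)Z$ is then absorbed by the remainder in \eqref{rep}, and \eqref{classical} follows.

Conversely, suppose the expansion holds for $h=\lambda n^{-1/5}$ with $\lambda=1$ and $\lambda=2$. Then \eqref{rep} gives $\|Z\|_2=O(n^{-2/5})$. Let $Z_1$ be $Z$ with $W_1$ replaced by zero. Since $n\tilde W=\min_j\sum_{i\ne j}W_i$, we have $|Z-Z_1|\le4W_1/n$. Also $E[|B_1|W_1]=O(1)$, so
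\[
E[GZ]=E[(B_1-m_I)(Z-Z_1)]=O(1/n).
\]
Taking second moments in \eqref{rep} and subtracting the AMSE, we get
\[
2\beta f(y)\lambda^2n^{-2/5}EZ+f(y)^2EZ^2=o(n^{-4/5}),\qquad\lambda=1,2.
\]
Eliminating the first term gives $EZ^2=o(n^{-4/5})$. Consequently
\[
E\big[\max_iW_i\big]=nE[1-\tilde W]\le n\|Z\|_2=o(n^{3/5}).
\]
By Markov's inequality, $P(\max_iW_i>n^{3/5})\to0$, that is, $nP(W>n^{3/5})\to0$. By monotonicity, $P(W>t)=o(t^{-5/3})$.

\medskip\noindent\textit{Part (b), upper bound.}
Let $f_1\in\mathcal N$. Its mean $\mu_1$ lies in $[\mu/2,2\mu]$, and its length-biased density is at most $4f_Y$. Apply \eqref{trim} under $f_1$, with weights $\mu_1/Y_i$ and $\tau=\mu_1/t_n\le2\tau_n$. The first two terms sum to at most $3\tau/n\le6\tau_n/n$, and
\[
E_{f_1}(\mu_1/Y-\tau)_+=\int(1-x/t_n)_+f_1(x)dx\le2E(W-\tau_n)_+.
\]
So $\|\tilde W-1\|_2\le6\rho_n$ and $\|Z\|_2\le24\rho_n$ under $f_1$.

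The distribution function of $f_1$ is at most $2F$, so one value of $T$ serves in \eqref{bad} for all of $\mathcal N$. Moreover, $f_1$ and $f_1''$ are uniformly bounded on $I$. Hence \eqref{approx}, $m_I-f_1(y)=O(h^2)$ and $\|G\|_2=O((nh)^{-1/2})$ hold under $f_1$, uniformly over $\mathcal N$. Since $|Z|\le1$, the root mean squared error is $O(n^{-2/5}+\rho_n)$ uniformly.

\medskip\noindent\textit{Part (b), lower bound.}
We use a two-point argument in the form of \citet{Brown1996}. Alternatives fitted to a single heavy-tailed distribution are used for mean estimation by \citet{Dang2023}.

Let $0\le\chi\le1$ satisfy $nE[\chi(Y)^2]\le1$, and let it be twice continuously differentiable on $I$ with $|\chi'|,|\chi''|\le1$ there. Then $f_1=f(1+\chi)/(1+E\chi(X))$ belongs to $\mathcal N$. The likelihood ratio of one observation is $(1+\chi(Y))/(1+E\chi(Y))$, with second moment at most $1+1/n$. That of the sample thus has second moment at most $e$. If an estimator $\hat\theta$ has maximal risk $\Delta^2$ on $\mathcal N$, the Cauchy--Schwarz inequality gives
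\begin{align*}
\tfrac12f(y)|\chi(y)-E\chi(X)|&\le|f_1(y)-f(y)|\\
&\le E_{f_1}|\hat\theta-f_1(y)|+E_{f_1}|\hat\theta-f(y)|\le(1+\sqrt e)\Delta.
\end{align*}

First take $\chi=\chi_n$. From $\chi_n(Y)\ge\min(1,t_n)\min(1,1/Y)$ we get $t_n=O(n^{-1/2})$. So for large $n$ we have $\chi_n(x)=t_n/x$ on $I$, this choice is admissible, and $|\chi(y)-E\chi(X)|\ge\rho_n-O(n^{-1/2})$.

Next take $\chi(x)=n^{-2/5}\zeta(n^{1/5}(x-y))$, where $\zeta\ge0$ is smooth and compactly supported, with $\zeta(0)>0$, $|\zeta''|\le1$ and $R(\zeta)\sup_If_Y\le1$. This is admissible for large $n$, and $|\chi(y)-E\chi(X)|\sim\zeta(0)n^{-2/5}$. The two choices together bound $\Delta$ below by a positive multiple of $n^{-2/5}+\rho_n$. \hfill$\square$

\section{Proof of Theorem \ref{th:local}}

(a) By \eqref{finite}, $\MSE(h,y)=q_n(b_h^2+s_h/n)+o(1)$ uniformly on $[1/n,h_0]$, and the minimum tends to zero. The choice of $h_0$ forces $h_{\MSE}\to0$, and then $hs_h\to\sigma^2>0$ forces $nh_{\MSE}\to\infty$.

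Put $e_n=f(y)(a_n+v_n)$, so that $e_n\asymp a_n$. The left side of \eqref{root} is $4h^3(\beta^2h^2+\beta e_n)$. It increases strictly from zero to infinity on the half-line where it is positive, so the root exists and is unique. Since $e_n\to0$, the equation gives $\bar h_n\to0$ and $n\bar h_n^3\to\infty$. Thus \eqref{mse} applies to both $h_{\MSE}$ and $\bar h_n$.

Write
\[
t=h_{\MSE}/\bar h_n,\qquad A=\beta^2\bar h_n^4,\qquad B=2\beta e_n\bar h_n^2,\qquad C=\sigma^2/(n\bar h_n).
\]
Equation \eqref{root} says that $B=C/2-2A$. When we subtract the two expansions, the term $f(y)^2\Lambda_n$ cancels exactly. The difference of the remaining main terms is
\[
A(t^4-1)+B(t^2-1)+C(t^{-1}-1)=A(t^2-1)^2+C\frac{(t-1)^2(t+2)}{2t}.
\]
Since $\MSE(h_{\MSE},y)\le\MSE(\bar h_n,y)$, this expression is at most the difference of the remainders. Using $|B|\le2A+C/2$, that difference is
\[
o\big(A(t^4+1)+C(t^2+t^{-1})\big).
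\]
On $\{t>0:|t-1|\ge\epsilon\}$, however, the expression is at least a positive constant times $A(t^4+1)+C(t^2+t^{-1})$. Hence $t\to1$.

(b) Put $u=\bar h_n/h_{\AMSE}$ and $z_n=e_n/(\beta h_{\AMSE}^2)$. Then \eqref{root} becomes $u^5+z_nu^3=1$, so $u\to1$ if and only if $z_n\to0$. This means $a_n=o(n^{-2/5})$, which is equivalent to $F(x)=o(x^{2/5})$ by Lemma \ref{lem:tail}. By \eqref{pilot}, $\hat h(y)/h_{\AMSE}\to1$ almost surely, and the second claim follows.

(c) If $\beta>0$, then $\bar h_n\le h_{\AMSE}$. Hence $\bar h_n^2=o(e_n)$, and the first term of \eqref{root} is negligible compared with the second. If $\beta<0$, then $|\beta|\bar h_n^2>e_n$ and
\[
|\beta|\bar h_n^2-e_n=\frac{\sigma^2}{4|\beta|n\bar h_n^3}=O(n^{-1}e_n^{-3/2})=o(e_n).
\]
Both formulas now follow from (a). \hfill$\square$

\section{Proof of Theorem \ref{th:global}}

(a) By Plancherel's identity, $R(K_h\circ f-f)$ is continuous in $h>0$ and tends to $R(f)$ as $h\to\infty$. It is positive for each $h$, because $f^{\rm ft}\ne0$ near zero and $\mu_2(K)\ne0$ implies $K^{\rm ft}\ne1$ on a punctured neighbourhood of zero. So it is bounded away from zero on $h\ge\epsilon$. By \eqref{l2bias}, so is the MISE for large $n$. The minimal MISE tends to zero by Theorem \ref{th:mise}, and hence $h_{\MISE}\to0$.

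The function $Jh^s+R(K)v_n/h$ is minimised at the value in the statement. Multiplying that value by $t$ multiplies the function by $(t^s+s/t)/(1+s)$. Theorem \ref{th:mise}, applied to this value and to $h_{\MISE}$, shows that the factor corresponding to $h_{\MISE}$ tends to one. This forces $t\to1$.

(b) The density has a version that is continuously differentiable on $\mathbb R$ and vanishes on $(-\infty,0]$. So $f(x)=O(x)$ at the origin, $c<\infty$ and $v_n\sim\mu c/n$. The ratio $\{1-K^{\rm ft}(u)\}/u^2$ is bounded and tends to $\mu_2(K)/2$ at zero. Plancherel's identity and dominated convergence give $R(K_h\circ f-f)\sim h^4\mu_2^2(K)R(f'')/4$. Theorem \ref{th:mise} now gives the expansion, and part (a) gives
\[
h_{\MISE}\sim\Big(\frac{R(K)\mu c}{n\mu_2^2(K)R(f'')}\Big)^{1/5}.
\]

Since $E[Y^{-2}]=c/\mu$, the strong law gives $\hat\mu\hat c\to\mu c$. The function $(\mu/\hat\mu)\hat f_g''$ is an average of independent terms. Its mean $L_g\circ f''$ converges to $f''$ in $L^2(\mathbb R)$, and its integrated variance is at most $\mu cR(L'')/(ng^5)\to0$. Thus $R(\hat f_g'')\to R(f'')$ in probability, and $\hat h/h_{\MISE}\to1$ in probability. \hfill$\square$

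\end{document}
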